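\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}^{\it ed}_{{\bf f},G}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{SDP-Exactness Beyond Minimal Degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Consider the Euclidean distance problem on a variety cut out by quadrics. Its
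SDP-exact region is known to be dense when the variety has minimal degree. We ask
for which metrics it is dense on other varieties. Density for all metrics
characterizes minimal degree. Density for an open set of metrics does not: every
smooth real curve of genus $g\geq 1$ has an embedding in $\RR^{9g}$ with this
property. The proof produces a single denominator, of degree at most $6g-2$, that
turns all nonnegative functions on the curve into sums of squares.
\end{abstract}

\section{Introduction}

We examine the \emph{Euclidean distance} (ED) problem with a varying metric:
\begin{equation}\label{eq:ed}
\min_{x\in\RR^n}\ (x-u)^TG\,(x-u)\quad\text{subject to}\quad f_1(x)=\cdots=f_m(x)=0 .
\end{equation}
Here $G$ is positive definite and $f_i(x)=x^TA_ix+2a_i^Tx+\alpha_i$. We assume
throughout that the real variety $V=V_{\bf f}$ affinely spans $\RR^n$, and that
${\bf f}=(f_1,\ldots,f_m)$ spans all quadrics vanishing on $V$. Cifuentes, Harris
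and Sturmfels \cite{CHS} study the \emph{SDP-exact region}, the set of points $u$
for which the Shor relaxation solves \eqref{eq:ed} with strict complementarity.
By \cite[Theorem 4.1]{CHS}, it equals
\begin{equation}\label{eq:region}
\Reg\,=\,\bigcup_{x\in V}S_x,\qquad
S_x\,=\,\Bigl\{\,x-\tfrac12G^{-1}{\rm Jac}_{\bf f}(x)\lambda\ :\
G-\textstyle\sum_i\lambda_iA_i\succ0\,\Bigr\}.
\end{equation}
The spectrahedral shadow $S_x$ lies in the Voronoi cell of $x$. In the best case
the shadows fill their cells, and the relaxation finds the nearest point for
almost every $u$. Our object of study is the set of metrics for which this happens:
\[
\GG(V)\,=\,\bigl\{\,G\succ0\ :\ \Reg\text{ is dense in }\RR^n\,\bigr\}.
\]

It is observed in \cite[Remark 6.3]{CHS} that the region is dense whenever $V$ is
a variety of minimal degree. That argument works for every $G$. Other varieties
can have a dense region if the metric is specially adapted to the equations. This
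suggests a question. \emph{If density survives all small changes of the metric,
must $V$ have minimal degree?} For curves, this would force genus zero. We show
that, on the contrary, every smooth real curve occurs.

\begin{example}[An elliptic sextic]\label{ex:sextic}
Embed the curve $y^2=1+t^4$ in $\RR^5$ by
\[
x\,=\,\bigl(\,t,\ 1/y,\ t/y,\ t^2/y,\ t^3/y\,\bigr).
\]
The image $V$ has degree six and is cut out by nine quadrics. On $V$ we have
$\|x\|^2=1+2t^2$. Hence $\|x-u\|^2-{\rm dist}(u,V)^2=a(t)+c(t)/y$, where
$\deg a=2$ and $\deg c\leq3$. This is nonnegative for both signs of $y$, so the matrix
$\left(\begin{smallmatrix}a&c\\c&(1+t^4)a\end{smallmatrix}\right)$ is positive
semidefinite for all $t$. By \cite{CLR}, the matrix equals
$\sum_j(r_j,s_j)^T(r_j,s_j)$ for polynomials with $\deg r_j\leq1$ and
$\deg s_j\leq3$. Thus $a+c/y=\frac12\sum_j(r_j+s_j/y)^2$ is a sum of squares of
affine functions of $x$. By Lemma~\ref{lem:dense}, the standard metric lies in
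$\GG(V)$. What makes this work is that $\|x\|^2$ has no pole at the four
ramification points of $t$.
\end{example}

\begin{example}[Two quadrics in $\RR^3$]\label{ex:quartic}
For the quartic curve in \cite[Example 5.2]{CHS}, the relaxation uses $4\times4$
matrices, and the SDP-exact region is a tube bounded by a surface of degree $24$.
Corollary~\ref{cor:lift} provides four rational functions on that curve,
independent of $u$, whose addition to the basis $1,x_1,x_2,x_3$ removes the gap.
The resulting SDP has size $8$ and computes the distance from every $u\in\RR^3$.
\end{example}

Exactness near the variety was established in \cite{CAPT}, and the shadows were
compared with Voronoi cells in \cite{CRSW}. Wang and K{\i}l{\i}n\c{c}-Karzan
\cite{WK1,WK2} give criteria for exactness at all $u$, which they apply to
problems with multiple eigenvalues or a polyhedral set of multipliers. The
closest earlier work concerns sums of squares on curves. Scheiderer \cite{Sch18}
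proved that degree bounds exist on each smooth compact curve, and that convex
hulls of curves are spectrahedral shadows. These degree bounds depend on the
curve, and they are unbounded already in genus one \cite{Sch11}. Blekherman,
Smith and Velasco \cite{BSV19} bound the degree of a sum-of-squares multiplier in
terms of degree and genus, but their multiplier depends on the function to be
certified. Kummer and Sinn \cite{KS} bound the size of semidefinite
representations in genus one. For our question we need one multiplier that serves
all functions and keeps doing so when it is perturbed. We construct one whose
degree is linear in the genus.

The paper has four more sections. In Section~\ref{s:2} we prove that $\GG(V)$
contains all metrics only for varieties of minimal degree
(Theorem~\ref{thm:all}). Section~\ref{s:3} constructs the multiplier
(Theorem~\ref{thm:cert}). Section~\ref{s:4} contains our main result,
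Theorem~\ref{thm:main}: every smooth real curve of genus $g\geq1$ has a model
$V\subset\RR^{9g}$ such that $\GG(V)$ has nonempty interior. In
Section~\ref{s:5} we deduce that the convex hull of a smooth compact curve of
degree $d$ has a Hermitian semidefinite representation of size $d/2+2g$, and we
explain why the method stops at curves.

\section{Dense Regions and Minimal Degree}\label{s:2}

A quadratic function on $V$ is called \emph{sos} if it agrees on $V$ with a sum
of squares of affine functions. Since $V$ spans $\RR^n$, no nonzero positive
semidefinite Gram matrix represents the zero function. Hence the cone of sos
functions is closed.

\begin{lemma}\label{lem:dense}
The following are equivalent for a metric $G$.
\begin{itemize}
\item[(a)] The region $\Reg$ is dense in $\RR^n$.
\item[(b)] Every function $x^TGx+\ell(x)$, with $\ell$ affine, that is
nonnegative on $V$ is sos.
\item[(c)] Each shadow $S_x$ is the relative interior of the Voronoi cell of $x$.
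\end{itemize}
\end{lemma}

\begin{proof}
Let $q_u(x)=(x-u)^TG(x-u)-{\rm dist}_G(u,V)^2$. The functions in (b) are the
$q_u$ plus nonnegative constants. If $u\in S_p$ with multiplier $\lambda$, then
$q_u-\sum\lambda_if_i$ is a convex quadric with minimum $0$ at $p$, so $q_u$ is
sos. Since $q_u$ is continuous in $u$, (a) implies (b).

Assume (b), and let $u$ be in the Voronoi cell of $p$. For some $\lambda$, the
polynomial $q_u-\sum\lambda_if_i$ is a sum of squares. It vanishes at $p$, and
hence so does its gradient. This says that
$u=p-\frac12G^{-1}{\rm Jac}_{\bf f}(p)\lambda$ and $G-\sum\lambda_iA_i\succeq0$.
Replacing $\lambda$ by $t\lambda$, we get $p+t(u-p)\in S_p$ for $0\leq t<1$. So
the relatively open convex set $S_p$ is dense in the Voronoi cell, and (c) holds.
Finally, (c) implies (a) because the Voronoi cells cover $\RR^n$.
\end{proof}

Let $X\subset\PP^n$ be the complex Zariski closure of $V$, and let $c$ be its
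codimension. If $X$ is irreducible then $\deg X\geq c+1$, and $X$ has
\emph{minimal degree} when equality holds.

\begin{theorem}\label{thm:all}
Suppose that $X$ is irreducible. Then $\GG(V)$ contains every positive definite
matrix if and only if $X$ has minimal degree.
\end{theorem}

By \cite[Theorem 1.1]{BSV16}, minimal degree holds if and only if every quadric
that is nonnegative on $X(\RR)$ is sos. The additional point in
Theorem~\ref{thm:all} is that a counterexample can be chosen \emph{convex}. We
obtain one by adapting the linear section argument of \cite{BSV16}.

\begin{proof}
The functions in Lemma~\ref{lem:dense}(b) are positive at the real points at
infinity, so they are sos when $X$ has minimal degree. Conversely, suppose that
$\GG(V)$ contains all metrics and that $\deg X\geq c+2$. Taking limits in
Lemma~\ref{lem:dense}(b), we see that every convex quadric that is nonnegative
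on $V$ is sos.

Let $\Lambda$ be the affine span of $c+1$ general points $p_0,\ldots,p_c$ of $V$.
By Bertini's theorem and the General Position Theorem \cite[Chapter III]{ACGH},
the projective closure of $\Lambda$ meets $X$ in a set $\Gamma$ of $\deg X$
complex points, none at infinity, any $c+1$ of which are affinely independent.
Let $h_1,\ldots,h_{n-c}$ be affine equations for $\Lambda$. Let $h$ be any real
affine function that is nonconstant on $\Lambda$ and has no zero in $\Gamma$.
The homogenizations of $h,h_1,\ldots,h_{n-c}$ have no common zero on $X$. Hence
$h^2+\sum h_i^2-\epsilon$ is nonnegative on $V$ for some $\epsilon>0$, and
therefore sos. Restricting this identity to $\Gamma$, we obtain a real affine map
$s:\Lambda\to\RR^r$, with first coordinate the constant $\sqrt\epsilon$, such that
\begin{equation}\label{eq:ss}
s\cdot s\,=\,h^2\quad\text{on }\Gamma .
\end{equation}
We exhibit a nonempty open set of functions $h$ for which \eqref{eq:ss} forces
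$s=hw$ with $w\in\RR^r$. Then $h$ is constant on $\Lambda$, a contradiction. Fix
$p\in\Gamma\setminus\{p_0,\ldots,p_c\}$.

If $p$ is real, write it as an affine combination $\sum_{j=0}^c\beta_jp_j$. All
$\beta_j$ are nonzero, and we require $\beta_jh(p_j)>0$ for all $j$. By \eqref{eq:ss},
$\|\sum\beta_js(p_j)\|=h(p)=\sum\|\beta_js(p_j)\|$. Equality in the triangle
inequality gives a unit vector $w$ with $s(p_j)=h(p_j)w$ for all $j$, so $s=hw$.

If $p$ is not real, we use the unique affine dependence among
$p_1,\ldots,p_c,p,\bar p$. It reads $\re(\gamma\,\ell(p))=\sum_{j=1}^c\beta_j\ell(p_j)$
for real affine $\ell$, with nonzero $\gamma\in\CC$ and $\beta_j\in\RR$. The
numbers $\ell(p_1),\ldots,\ell(p_c)$ and $\im(\gamma\,\ell(p))$ are coordinates on
the space of real affine functions on $\Lambda$. Write $\gamma h(p)=a_0+ib_0$ and
$\gamma s(p)=a+ib$. We require $\beta_jh(p_j)>0$ and $b_0\neq0$. The triangle
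inequality gives $\|a\|\leq a_0$. Equation \eqref{eq:ss} at $p$ gives
$\|a\|^2-\|b\|^2=a_0^2-b_0^2$ and $a\cdot b=a_0b_0$. So $\|b\|\leq|b_0|$, and
Cauchy--Schwarz yields $a=a_0w$ and $b=b_0w$ for a unit vector $w$. The triangle
inequality is then an equality, so $s(p_j)=h(p_j)w$ for $j\geq1$. Again $s=hw$.
\end{proof}

\section{From Ramification to Sums of Squares}\label{s:3}

From now on, $C$ is a smooth, geometrically irreducible, projective real curve of
genus $g\geq1$ with $C(\RR)\neq\emptyset$. Divisors live on the Riemann surface
$C(\CC)$, and a bar denotes complex conjugation. A divisor $D$ is
\emph{invariant} if $D=\bar D$. We call it \emph{imaginary} if it is invariant,
effective, and has no real point in its support. For $a\in\CC(C)$ we set
$a^*(z)=\overline{a(\bar z)}$. The \emph{Hermitian square} $|a|^2=aa^*$ is the sum
of the squares of the real functions $(a+a^*)/2$ and $(a-a^*)/2i$. We write
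\[
L(B)=\{a\in\CC(C):\dv a+B\geq0\},\qquad
\Sigma(B)=\bigl\{\textstyle\sum_j|a_j|^2\ :\ a_j\in L(B)\bigr\},
\]
and $L_\RR(D)=L(D)\cap\RR(C)$ for invariant $D$. Thus $\Sigma(B)$ is a convex cone
in $L_\RR(B+\bar B)$. A function in $\RR(C)$ is \emph{nonnegative} if it is so at
all real points where it is finite.

\begin{definition}\label{def:cert}
An imaginary divisor $P$ is \emph{certifying} if, for every divisor $B$, every
nonnegative function in $L_\RR(B+\bar B-P)$ lies in $\Sigma(B)$.
\end{definition}

In other words, a nonnegative section becomes a sum of squares as soon as it
vanishes on $P$. An imaginary divisor that contains a certifying divisor is
certifying. The goal of this section is the following bound.

\begin{theorem}\label{thm:cert}
The curve $C$ has a certifying divisor of degree $6g-2$.
\end{theorem}

We begin with a reduction to the constant function. It uses Witt's theorem
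\cite{Witt} that every nonnegative function in $\RR(C)$ equals $|b|^2$ for some
$b\in\CC(C)$. A \emph{half} of $P$ is a divisor $A$, not necessarily effective,
with $A+\bar A=P$. A half of an imaginary divisor has no real point in its support.

\begin{lemma}\label{lem:one}
An imaginary divisor $P$ is certifying if and only if $1\in\Sigma(A)$ for every
half $A$ of $P$.
\end{lemma}

\begin{proof}
The condition is necessary, by taking $B=A$. Conversely, let $q=|b|^2$ be a
nonzero function in $L_\RR(B+\bar B-P)$. The effective invariant divisor
$\dv q+B+\bar B-P$ has even multiplicity at real points, so it equals $Z+\bar Z$
with $Z\geq0$. Then $A=B+\dv b-Z$ is a half of $P$. If $1=\sum|a_j|^2$ with
$a_j\in L(A)$, then $q=\sum|a_jb|^2$ and $a_jb\in L(B-Z)\subset L(B)$.
\end{proof}

\begin{lemma}\label{lem:anti}
If $\Delta+\bar\Delta=0$ then $\Delta=E-\bar E+\dv(k/k^*)$, where $k\in\CC(C)$,
and $E$ is an effective divisor of degree at most $g$ without real points.
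\end{lemma}

\begin{proof}
Write $\Delta=\Delta_+-\bar\Delta_+$ and fix a real point $o$. By Riemann--Roch,
$\Delta_++(g-\deg\Delta_+)\,o=E+\dv k$ with $E$ effective of degree $g$. Subtract
the conjugate equation. Real points cancel in $E-\bar E$, so we may delete them from $E$.
\end{proof}

A nonconstant $t\in\RR(C)$ is \emph{real-fibered} if
$t^{-1}(\PP^1(\RR))=C(\RR)$. Such a map is unramified at real points, because
$z^k$ takes real values off the real axis when $k\geq2$. So its ramification
divisor is imaginary. The next statement is the source of all our sums of squares.
The trace form in its proof comes from the theory of definite determinantal
representations \cite{Vin,KSh}.

\begin{proposition}\label{prop:ram}
The ramification divisor $P$ of a real-fibered function $t$ is certifying.
\end{proposition}

\begin{proof}
Let $e=\deg t$, so $\deg P=2g-2+2e$. Let $A$ be a half of $P$. For $a,b\in L(A)$,
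the product $ab^*$ lies in $L(P)$. The trace along $t$ of a function in $L(P)$
has no poles, since the trace of $z^{-j}$ under $z\mapsto z^k$ is zero for
$0<j<k$. Hence the trace of $ab^*$ is constant. This means that
\[
\langle a,b\rangle\,=\,\sum_{j=1}^e a(p_j)\overline{b(p_j)}
\]
has the same value for all fibers $\{p_1,\ldots,p_e\}$ of $t$ over $\PP^1(\RR)$.
If $\langle a,a\rangle=0$ then $a$ vanishes on $C(\RR)$, so this Hermitian form is
positive definite. By Riemann--Roch, $\dim L(A)\geq e$, and we can choose
orthonormal $a_1,\ldots,a_e\in L(A)$. For each real fiber, the square matrix
$(a_i(p_j))$ has orthonormal rows. So its columns are unit vectors. Therefore
$\sum_i|a_i|^2=1$ on $C(\RR)$, and Lemma~\ref{lem:one} applies.
\end{proof}

Real-fibered functions exist only if $C$ is \emph{dividing}, that is, if
$C(\CC)\setminus C(\RR)$ has two components. If $C$ is not dividing, we use a
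classical double cover (cf.~\cite{AG}). Cut $C(\CC)$ along $C(\RR)$, take two
copies, and glue them crosswise. The result is a connected unramified double cover
$\pi:Y\to C$ of genus $2g-1$. We lift the conjugation so that it exchanges the two
copies. This lift fixes the seam pointwise. So $Y$ is a dividing real curve with
$Y(\RR)=\pi^{-1}(C(\RR))$. The deck transformation $\tau$ commutes with
conjugation and exchanges the two copies.

Part (a) of the next lemma is due to Ahlfors \cite{Ahl}. We recall the argument
because we need the equivariant version (b).

\begin{lemma}\label{lem:ahlfors}
(a) If $C$ is dividing, it has a real-fibered function of degree at most $g+1$.

\noindent
(b) Otherwise $Y$ has a real-fibered function $t$ of degree at most $2g$ with
$t\circ\tau=-t$.
\end{lemma}

\begin{proof}
In case (a), set $Y=C$ and let $\Omega$ be the $g$-dimensional space of real
holomorphic differentials. In case (b), let $\Omega$ be the $(g-1)$-dimensional
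space of real holomorphic differentials on $Y$ with $\tau^*\omega=-\omega$. Orient
$Y(\RR)$ as the boundary of one component $Y^+$ of its complement. By Stokes,
$\int_{Y(\RR)}\omega=0$. So Carath\'eodory's theorem gives at most $\dim\Omega+1$
positively oriented tangent vectors $\xi_j$ to $Y(\RR)$ with
$\sum_j\omega(\xi_j)=0$ for all $\omega\in\Omega$. In case (b), the map $\tau$
reverses the orientation of $Y(\RR)$, and we append the positive vectors
$-\tau_*\xi_j$. Vectors based at the same point are added. Now the relation holds
for all holomorphic differentials on $Y$.

Choose real local coordinates $z_j$, centered at the base points, with
$\xi_j=\partial/\partial z_j$. Locally, $Y^+$ is $\{\im z_j>0\}$. Our relation is
the residue condition for the existence of a meromorphic function $t$ whose only
principal parts are $-1/z_j$. We may take $t$ real. The harmonic function $\im t$
on $Y^+$ has nonnegative lower limit at every boundary point, so it is positive.
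Hence $t$ is real-fibered. In case (b), $t+t\circ\tau$ has no poles, and it becomes
zero after we add a real constant to $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
We may add pairs of conjugate points, so it suffices to achieve degree at most
$6g-2$. If $C$ is dividing, Proposition~\ref{prop:ram} and
Lemma~\ref{lem:ahlfors}(a) give degree at most $4g\leq6g-2$.

Otherwise take $t$ as in Lemma~\ref{lem:ahlfors}(b). Its ramification divisor is
$\tau$-invariant and has degree at most $8g-4$. So it equals $\pi^*P_1$, where
$P_1$ is imaginary and $\deg P_1\leq4g-2$. The function $t^2$ descends to a
nonnegative function on $C$. By Witt's theorem, $t^2=|b|^2$ with $b\in\CC(C)$.
Then $w=t/b$ satisfies $|w|^2=1$ and $w\circ\tau=-w$. Its divisor is $\pi^*\Delta$
with $\Delta+\bar\Delta=0$. After multiplying $w$ by the function $k^*/k$ from
Lemma~\ref{lem:anti}, we have $\dv w=\pi^*(E-\bar E)$. We claim that
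\[
P\,=\,P_1+E+\bar E,
\]
which has degree at most $6g-2$, is certifying.

Let $A$ be a half of $P$. Then $\pi^*(A-\bar E)$ is a half of $\pi^*P_1$.
Proposition~\ref{prop:ram}, applied to $Y$, gives $1=\sum|a_j|^2$ with
$a_j\in L(\pi^*(A-\bar E))$. Set $a_j^\pm=\frac12(a_j\pm a_j\circ\tau)$. Averaging
over $\tau$, we find
\[
1\,=\,\sum_j|a_j^+|^2+\sum_j|w\,a_j^-|^2 .
\]
The functions $a_j^+$ and $wa_j^-$ are $\tau$-invariant. They descend to elements
of $L(A-\bar E)$ and $L(A-E)$ respectively. Both spaces lie in $L(A)$. Hence
$1\in\Sigma(A)$, and Lemma~\ref{lem:one} proves the claim.
\end{proof}

\section{Open Sets of Metrics}\label{s:4}

We now return to the ED problem. Two classical facts will be used. First, products
of elements of $L(A)$ and $L(B)$ span $L(A+B)$ if $\deg A\geq2g$ and
$\deg B\geq2g+1$ \cite[Theorem 6]{Mum}. Second, a complete linear system of degree
at least $2g+2$ embeds $C$ as an intersection of quadrics \cite{SD}.

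Let $D$ be an effective invariant divisor of degree $n+g\geq2g+2$. A basis
$1,x_1,\ldots,x_n$ of $L_\RR(D)$ embeds $C$ in $\PP^n$, with $D$ as the section at
infinity. Let $V_D\subset\RR^n$ be the real affine part. The affine functions on
$V_D$ form the space $L_\RR(D)$, the quadratic functions form $L_\RR(2D)$, and
the sos functions form $\Sigma(D)$. We write $\gamma_G$ for the function
$x^TGx\in L_\RR(2D)$.

\begin{proposition}\label{prop:iso}
Let $P\leq D$ be certifying. If $G\succ0$ and $\gamma_G\in L(2D-P)$, then
$G\in\GG(V_D)$.
\end{proposition}

\begin{proof}
Since $L(D)\subset L(2D-P)$, all functions in Lemma~\ref{lem:dense}(b) lie in
$L(2D-P)$. Apply Definition~\ref{def:cert} with $B=D$.
\end{proof}

Geometrically, the hypothesis says that the isotropic quadric $\{x^TGx=0\}$ at
infinity contains $P$. This amounts to at most $\deg P$ linear conditions on $G$,
however large $n$ is. Example~\ref{ex:sextic} is the case where $P$ is the
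ramification divisor of $t$, and $D-P$ is its divisor of poles. Our main result
shows that, with a little more room, the conditions only have to hold approximately.

\begin{theorem}\label{thm:main}
Let $C$ be a smooth real curve of genus $g\geq1$ as above, and let $n\geq9g$ with
$n-g$ even. There is an embedding of $C(\RR)$ as a compact variety
$V\subset\RR^n$ of degree $n+g$, cut out by quadrics, such that $\GG(V)$ has
nonempty interior. If $C$ has a certifying divisor of degree $p>0$, then the bound
$9g$ can be replaced by $p+3g+2$.
\end{theorem}

After a linear change of coordinates, every shadow $S_x$ is the relative interior
of its Voronoi cell, both for the standard metric and for all nearby metrics. By
Theorem~\ref{thm:all}, this fails for some other metric. Table~\ref{tab} lists the
bounds that follow from Section~\ref{s:3}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
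Curve of genus $g$ & Certifying degree $p$ & Dimension $n$\\
\midrule
$y^2=F(t)$ with $F>0$ on $\RR$ & $2g+2$ & $5g+4$\\
dividing & $4g$ & $7g+2$\\
arbitrary & $6g-2$ & $9g$\\
\bottomrule
\end{tabular}
\caption{Dimensions in which density holds for an open set of metrics.}\label{tab}
\end{table}

Perturbing the metric moves the zeros of a quadratic function away from $P$. We
therefore need divisors that remain certifying when they move.

\begin{lemma}\label{lem:open}
Let $P_0\neq0$ be certifying, and let $P\geq P_0$ be imaginary with
$\deg P\geq\deg P_0+4g$. Then every imaginary divisor sufficiently close to $P$ in
the symmetric power of $C(\CC)$ is certifying.
\end{lemma}

\begin{proof}
We first show that $1$ is an interior point of $\Sigma(A)\subset L_\RR(P)$ for
each half $A$ of $P$. If not, there is a nonzero linear functional $\phi$ that is
nonnegative on $\Sigma(A)$ and has $\phi(1)=0$. Extend it $\CC$-linearly to $L(P)$.
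Write $P_0=H+\bar H$, where $H$ and $\bar H$ are effective with disjoint supports.
For $c\in L(A-H)$, the function $|c|^2$ lies in $L(P-P_0)$, so it is bounded on
$C(\RR)$. As $P_0$ is certifying, $1-\epsilon|c|^2\in\Sigma(A)$ for small
$\epsilon>0$. This forces $\phi(cc^*)=0$. By Cauchy--Schwarz, $\phi(ca^*)=0$ for all
$a\in L(A)$. Since $\deg(A-H)\geq2g$ and $\deg\bar A\geq2g+1$, the products $ca^*$
span $L(P-H)$. So $\phi$ vanishes on $L(P-H)$, and also on its conjugate
$L(P-\bar H)$. These two spaces meet in $L(P-P_0)$, and they span $L(P)$ by
Riemann--Roch. Hence $\phi=0$, a contradiction.

Now suppose the lemma fails. By Lemma~\ref{lem:one}, there are imaginary divisors
$P_\nu\to P$ with halves $A_\nu$ such that $1\notin\Sigma(A_\nu)$. Let $Q_\nu$ be an
effective half of $P_\nu$. Adding $\dv(k/k^*)$ to $A_\nu$ does not change
$\Sigma(A_\nu)$. So, by Lemma~\ref{lem:anti}, we may assume
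$A_\nu=Q_\nu+E_\nu-\bar E_\nu$ with $E_\nu$ effective of degree at most $g$. On a
subsequence, $Q_\nu\to Q$ and $E_\nu\to E$. The limit $A=Q+E-\bar E$ is a half of $P$.

By the first paragraph, there are $a_1,\ldots,a_r\in L(A)$ whose Hermitian squares
span $L_\RR(P)$ and sum to $1$. Let $N=\dim L_\RR(P)$. Fix $N$ real points, outside
the support of $E$, for which evaluation $L_\RR(P)\to\RR^N$ is bijective. In degree
above $2g-2$, Riemann--Roch spaces form a vector bundle over the space of divisors.
So there are $a_{j\nu}\in L(A_\nu)$ that converge to $a_j$ at these $N$ points. For
large $\nu$, the value vectors of the $|a_{j\nu}|^2$ span $\RR^N$, and
$(1,\ldots,1)$ is a combination of them with coefficients close to $1$. Evaluation
is then surjective on the $N$-dimensional space $L_\RR(P_\nu)$, hence injective.
Thus $1\in\Sigma(A_\nu)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
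By Theorem~\ref{thm:cert}, it suffices to prove the last assertion. Let
$P_0=H+\bar H$ be certifying of degree $p$, with $H$ as in the previous proof.
Choose imaginary divisors $P_0\leq P\leq D$ with $\deg P=p+4g$ and
$\deg D=n+g\geq\deg P+2$. Since $D$ has no real points, $V=V_D$ is the image of all
of $C(\RR)$.

We first construct a metric $G_0\succ0$ with
\begin{equation}\label{eq:G0}
\gamma_{G_0}\,\in\,L(2D-P)\setminus L(D).
\end{equation}
By Riemann--Roch, $L(D-H)+L(D-\bar H)=L(D)$. So the real and imaginary parts of a
basis $c_1,\ldots,c_r$ of $L(D-H)$ span $L_\RR(D)$. For small $\epsilon>0$, the
function $1-\epsilon\sum|c_j|^2$ is nonnegative and lies in $L(2D-P_0)$, so it is
sos. Hence $1$ is a sum of squares of affine functions that span $L_\RR(D)$. The
quadratic part $G_1$ of this sum is positive definite, and $\gamma_{G_1}\in L(D)$.
Since $\deg(2D-P)>\deg D$, there is a symmetric matrix $G_2$ with
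$\gamma_{G_2}\in L(2D-P)\setminus L(D)$. For small $\delta>0$, the matrix
$G_0=G_1+\delta G_2$ is positive definite and satisfies \eqref{eq:G0}.

We claim that $G_0$ is an interior point of $\GG(V)$. Otherwise,
Lemma~\ref{lem:dense} gives metrics $G^{(\nu)}\to G_0$ and nonnegative functions
$q_\nu=\rho_\nu\gamma_{G^{(\nu)}}+\ell_\nu$ that are not sos, where $\rho_\nu>0$
and $\ell_\nu\in L_\RR(D)$. Scale them to have norm one in $L_\RR(2D)$. Because
$\gamma_{G_0}\notin L(D)$, the numbers $\rho_\nu$ are bounded. So a subsequence of
the $q_\nu$ converges to a nonzero function
\[
q\,\in\,\RR\gamma_{G_0}+L_\RR(D)\,\subset\,L(2D-P).
\]
The effective invariant divisors $Z_\nu=\dv q_\nu+2D$ converge to
$\dv q+2D\geq P$. Write $P=Q+\bar Q$, where $Q$ and $\bar Q$ are effective with
disjoint supports. Choose effective $Q_\nu\leq Z_\nu$ with $Q_\nu\to Q$. For large
$\nu$, the supports of $Q_\nu$ and $\bar Q_\nu$ are disjoint, so
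$P_\nu=Q_\nu+\bar Q_\nu\leq Z_\nu$. This says that $q_\nu\in L(2D-P_\nu)$. But
$P_\nu$ is certifying for large $\nu$, by Lemma~\ref{lem:open}. Hence
$q_\nu\in\Sigma(D)$, a contradiction.
\end{proof}

\section{Convex Hulls and Higher Dimensions}\label{s:5}

So far we were free to choose the embedding. Theorem~\ref{thm:cert} also applies
to a given one. In the next two corollaries, $V\subset\RR^n$ is the nonempty real
locus of a smooth, geometrically irreducible affine curve of degree $d$ and genus
$g\geq1$. It need not be cut out by quadrics. Let $C$ be its smooth completion,
$D_0$ the divisor at infinity, and $P$ a certifying divisor of degree $6g-2$.

\begin{corollary}\label{cor:lift}
There is a space of real rational functions without poles on $V$, of dimension
$d+5g-1$, such that $\|x-u\|^2-{\rm dist}(u,V)^2$ is a sum of squares from this
space for all $u\in\RR^n$.
\end{corollary}

\begin{proof}
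Take $L_\RR(D_0+P)$, and note that $L(2D_0)\subset L(2(D_0+P)-P)$.
\end{proof}

Example~\ref{ex:quartic} is the case $d=4$, $g=1$. The same argument makes
Scheiderer's theorem \cite{Sch18} effective for smooth compact curves, with a size
that does not grow as the curve degenerates.

\begin{corollary}\label{cor:hull}
If $V$ is compact, then ${\rm conv}(V)$ is the projection of a spectrahedron
defined by one Hermitian linear matrix inequality of size $d/2+2g$.
\end{corollary}

\begin{proof}
By compactness, $D_0$ is imaginary. Let $B$ be an effective half of $D_0+P$. Then
$\dim L(B)=d/2+2g$. Consider the linear functionals $\phi$ on $L_\RR(D_0+P)$ such
that $\phi(1)=1$ and the Hermitian form $\phi(ab^*)$ on $L(B)$ is positive
semidefinite. They form a spectrahedron, which we project by
$\phi\mapsto(\phi(x_1),\ldots,\phi(x_n))$. Point evaluations show that the image
contains $V$. Every affine function that is nonnegative on $V$ lies in $\Sigma(B)$,
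so it is nonnegative on the image. Hence the image is ${\rm conv}(V)$.
\end{proof}

For curves, we achieved density by passing to a larger linear system. In higher
dimensions, large linear systems destroy it. The following statement covers the
Veronese embeddings of degree at least six of any variety of dimension at least
two. We return to the standing assumptions of the introduction. The scaling
argument is the one behind the absence of degree bounds in \cite{Sch05}.

\begin{proposition}\label{prop:surf}
Let $y_1,y_2$ be polynomials that vanish at a smooth point of $V$ and have
independent differentials on $V$ there. If every polynomial of degree at most six
in $y_1,y_2$ is an affine function on $V$, then $\GG(V)$ is empty.
\end{proposition}

\begin{proof}
Suppose that $G\in\GG(V)$. Every affine function $\ell\geq0$ on $V$ is sos, being
the limit of $\ell+\epsilon\,x^TGx$. This applies to $M(y/\delta)$ for $\delta>0$,
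where $M=y_1^4y_2^2+y_1^2y_2^4-3y_1^2y_2^2+1$ is Motzkin's polynomial. Restrict to
an analytic surface germ in $V$ with coordinates $y=(y_1,y_2)$. The restricted
affine functions have a basis $e_1,\ldots,e_r$ whose lowest-order forms, of degrees
$d_1,\ldots,d_r$, are linearly independent. The functions
$\delta^{-d_j}e_j(\delta y)$ converge to these forms on the unit disc as
$\delta\to0$. For each small $\delta$, the polynomial $M(y)$ has a positive
semidefinite Gram matrix with respect to these functions. Integration over the disc
shows that the Gram matrices are bounded. In the limit, $M$ is a sum of squares of
polynomials, which is false.
\end{proof}

\begin{remark}
We do not claim that the constants in Table~\ref{tab} are optimal, and our proof
gives no radius for the open set of metrics. It would be interesting to know the
smallest $n$ in Theorem~\ref{thm:main}, even for $g=1$. We also do not know whether
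a smooth irreducible compact surface that is not of minimal degree can have a dense
SDP-exact region for an open set of metrics.
\end{remark}

\begin{small}
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{Ahl} L.~Ahlfors: Open Riemann surfaces and extremal problems on compact
subregions, \emph{Comment. Math. Helv.} {\bf 24} (1950).

\bibitem{AG} N.~Alling and N.~Greenleaf: \emph{Foundations of the Theory of Klein
Surfaces}, Lecture Notes in Mathematics 219, Springer, 1971.

\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~Griffiths and J.~Harris:
\emph{Geometry of Algebraic Curves I}, Springer, 1985.

\bibitem{BSV16} G.~Blekherman, G.~Smith and M.~Velasco: Sums of squares and
varieties of minimal degree, \emph{J. Amer. Math. Soc.} {\bf 29} (2016).

\bibitem{BSV19} G.~Blekherman, G.~Smith and M.~Velasco: Sharp degree bounds for
sum-of-squares certificates on projective curves, \emph{J. Math. Pures Appl.}
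{\bf 129} (2019).

\bibitem{CLR} M.-D.~Choi, T.-Y.~Lam and B.~Reznick: Real zeros of positive
semidefinite forms I, \emph{Math. Z.} {\bf 171} (1980).

\bibitem{CAPT} D.~Cifuentes, S.~Agarwal, P.~Parrilo and R.~Thomas: On the local
stability of semidefinite relaxations, arXiv:1710.04287.

\bibitem{CHS} D.~Cifuentes, C.~Harris and B.~Sturmfels: The geometry of
SDP-exactness in quadratic optimization, arXiv:1804.01796.

\bibitem{CRSW} D.~Cifuentes, K.~Ranestad, B.~Sturmfels and M.~Weinstein: Voronoi
cells of varieties, arXiv:1811.08395.

\bibitem{KSh} M.~Kummer and E.~Shamovich: Real fibered morphisms and Ulrich
sheaves, \emph{J. Algebraic Geom.} {\bf 29} (2020).

\bibitem{KS} M.~Kummer and R.~Sinn: Hyperbolic secant varieties of M-curves,
\emph{J. Reine Angew. Math.} {\bf 787} (2022).

\bibitem{Mum} D.~Mumford: Varieties defined by quadratic equations, in
\emph{Questions on Algebraic Varieties}, Cremonese, Rome, 1970.

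\bibitem{SD} B.~Saint-Donat: Sur les \'equations d\'efinissant une courbe
alg\'ebrique, \emph{C. R. Acad. Sci. Paris} {\bf 274} (1972).

\bibitem{Sch05} C.~Scheiderer: Non-existence of degree bounds for weighted sums of
squares representations, \emph{J. Complexity} {\bf 21} (2005).

\bibitem{Sch11} C.~Scheiderer: Convex hulls of curves of genus one,
\emph{Adv. Math.} {\bf 228} (2011).

\bibitem{Sch18} C.~Scheiderer: Semidefinite representation for convex hulls of real
algebraic curves, \emph{SIAM J. Appl. Algebra Geom.} {\bf 2} (2018).

\bibitem{Vin} V.~Vinnikov: Self-adjoint determinantal representations of real plane
curves, \emph{Math. Ann.} {\bf 296} (1993).

\bibitem{WK1} A.~Wang and F.~K{\i}l{\i}n\c{c}-Karzan: On the tightness of SDP
relaxations of QCQPs, arXiv:1911.09195.

\bibitem{WK2} A.~Wang and F.~K{\i}l{\i}n\c{c}-Karzan: On semidefinite descriptions
for convex hulls of quadratic programs, arXiv:2403.04752.

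\bibitem{Witt} E.~Witt: Zerlegung reeller algebraischer Funktionen in Quadrate.
Schiefk\"orper \"uber reellem Funktionenk\"orper, \emph{J. Reine Angew. Math.}
{\bf 171} (1934).

\end{thebibliography}
\end{small}

\end{document}
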